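\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newcommand{\bsigma}{\bar{\sigma}}
\newcommand{\out}[1]{\langle\bsigma\rangle_{#1}}
\newcommand{\Los}{\mathsf{Los}}
\newcommand{\Dev}{\mathsf{Dev}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\inner}{\mathsf{inner}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\PSpace}{\mathbf{PSpace}}
\newcommand{\ExpTime}{\mathbf{ExpTime}}
\newcommand{\TwoExp}{\mathbf{2ExpTime}}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{pb}{Problem}
\theoremstyle{remark}
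\newtheorem*{rk}{Remark}

\title{On the Complexity of Strong SPEs in Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subgame-perfect equilibrium (SPE) is \emph{$k$-strong} if, in every subgame, no coalition of at most $k$ players has a joint deviation that strictly benefits all its members. It is \emph{strong} if this holds for coalitions of every size. We consider pure strategies in turn-based parity games on finite graphs, where the number of players is part of the input. For $k=1$ these equilibria always exist, and Brice, Raskin and van den Bogaard proved that their constrained existence problem is $\NP$-complete, and fixed-parameter tractable in the numbers of players and colors.

We determine how far those results extend to coalitions. First, existence fails for $k=2$. Second, deciding existence, with or without payoff constraints, is $\ExpTime$-complete for every fixed $k\geq 2$. Third, both problems are $\TwoExp$-complete for strong SPEs, which may need memory doubly exponential in the number of players. Finally, fixed-parameter tractability does extend to strong SPEs, but a doubly exponential dependence on the number of players is then unavoidable, without any complexity assumption. All the lower bounds hold for coBüchi objectives.
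\end{abstract}

\section{Introduction}

A \emph{Nash equilibrium} protects an agreement against each player taken alone, and only from the initial position. Both limitations have a classical remedy. \emph{Subgame-perfect equilibria} (SPEs) must remain stable after every history, and Aumann's \emph{strong} equilibria~\cite{Aumann} must resist groups of players who deviate together. Rubinstein~\cite{Rubinstein} combined the two demands. We call the resulting profiles \emph{strong SPEs}. As is usual for Nash equilibria~\cite{AFM}, we say \emph{$k$-strong} when only coalitions of at most $k$ players are considered.

This paper is about multiplayer parity games, in which ordinary SPEs are well understood. They always exist~\cite{Ummels}. Deciding whether one of them has its payoffs between two given thresholds, the \emph{constrained existence problem}, was first shown to be $\ExpTime$-easy and $\NP$-hard~\cite{GU}. Brice, Raskin and van den Bogaard~\cite{BRV} then proved that it is $\NP$-complete. They also solved it in time $2^{2^{O(pm)}}n^{12}$, for $n$ vertices, $p$ players and $m$ colors.

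Their $\NP$ algorithm rests on the fact that the past can be forgotten. In their \emph{abstract negotiation game}, Prover proposes plays and Challenger deviates from them, and Prover may always propose the same short play from a given vertex. Who was losing in her earlier proposals is irrelevant, apart from the one player who is being punished.

With coalitions, it becomes relevant. Suppose that $i$ and $j$ both lose the planned play, and that $j$ deviates. The profile must then keep $i$ and $j$ from winning together, for as long as nobody else deviates. Each proposal thus leaves obligations behind it. We show that these obligations can be written, read and erased like the tape of an alternating Turing machine. Pairs of players give a tape of polynomial length, and arbitrary coalitions give one of exponential length.

\paragraph*{Main contributions}

Throughout, games are turn-based, strategies are pure, and the number of players is part of the input. All our lower bounds hold for coBüchi games given explicitly.

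We exhibit a game without a $2$-strong SPE (Theorem~\ref{thm_none}). We prove that existence and constrained existence are $\ExpTime$-complete for every fixed $k\geq2$ (Theorem~\ref{thm_exp}). Hence the $\NP$ bound of~\cite{BRV} does not extend even to pairs, unless $\NP=\ExpTime$. For strong SPEs, both problems are $\TwoExp$-complete (Theorem~\ref{thm_2exp}).

Fixed-parameter tractability in $p$ and $m$ does survive, with a bound of the same form as in~\cite{BRV} (Theorem~\ref{thm_algo}). For strong SPEs, its double exponential in $p$ is necessary. For fixed $k$, the time needed is exponential in a polynomial in $p$ whose degree is $k$ up to an additive constant (Theorem~\ref{thm_time}). These two lower bounds are unconditional. We also construct games in which all $k$-strong SPEs need exponential memory, and games in which all strong SPEs need doubly exponential memory (Theorem~\ref{thm_memory}).

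The table summarizes the situation. Running times are for a fixed number of colors, up to factors polynomial in the size of the game.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
 & $k=1$ \cite{Ummels,BRV} & fixed $k\geq2$ & strong SPEs\\
\hline
existence & guaranteed & $\ExpTime$-c. & $\TwoExp$-c.\\
constrained existence & $\NP$-c. & $\ExpTime$-c. & $\TwoExp$-c.\\
sufficient time & & $2^{O(p^k\log p)}$ & $2^{O(p2^p)}$\\
insufficient time & & $2^{o(p^{\max(1,k-7)})}$ & $2^{2^{\varepsilon p}}$, for some $\varepsilon>0$\\
\hline
\end{tabular}
\end{center}

\paragraph*{Related works}

To our knowledge, the complexity of strong SPEs in parity games had not been determined. The closest results treat either coalitions or subgame perfection.

In~\cite{Brenguier}, Brenguier studies equilibria that are robust to coalitions, through a \emph{deviator game} that records who has deviated so far. In~\cite[Chapter~9]{Brice}, a deviator game is used for \emph{strong secure equilibria}, whose constrained existence problem is $\PSpace$-complete in parity games. Neither notion is subgame-perfect, so all deviations are compared with a single outcome. In~\cite{GKKSW}, Gutierrez et al.\ obtain $\TwoExp$-completeness results for the core of concurrent games. Their objectives are LTL formulas, for which zero-sum games already have that complexity. Zero-sum coBüchi games, in contrast, are solvable in polynomial time.

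In~\cite{BGMR}, Bruyère, Grandmont, Meunier and Raskin show that constrained existence of ordinary SPEs is $\ExpTime$-complete when preferences are given by automata. They use a game, going back to Meunier~\cite{Meunier}, in which Prover announces payoffs and proposes edges one at a time. Our upper bound adapts that game, and the concrete negotiation game of~\cite{BRV}, by storing a family of coalitions.

Our lower bounds borrow two ingredients. The cycles in which a set of losers is selected come from the $\NP$-hardness proofs of~\cite{GU,BRV}. Writing a computation cell by cell, with addresses, is a classical technique; see for instance~\cite{VS}. The new ingredient is the use of coalitions as storage.

\paragraph*{Structure of the paper}

Section~\ref{sec_background} fixes the definitions. Section~\ref{sec_coalitions} shows that strong SPEs may fail to exist, and characterizes them by a zero-sum game. Section~\ref{sec_algo} derives the upper bounds, and Section~\ref{sec_lower} the lower bounds. Three longer proofs are given in the appendices.

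\section{Background}\label{sec_background}

\begin{defi}[Parity game]
A \emph{parity game} $G$ consists of a finite set $\Pi$ of players, a finite directed graph $(V,E)$ without dead ends, an initial vertex $v_0$, a partition $(V_i)_{i\in\Pi}$ of $V$ into possibly empty sets, and color functions $\kappa_i:V\to\mathbb{N}$. Player $i$ \emph{controls} the vertices of $V_i$.

\emph{Plays} and \emph{histories} are the infinite and the finite paths from $v_0$. Player $i$ \emph{wins} a play, and gets payoff $1$, if the least value of $\kappa_i$ that occurs infinitely often along it is even. Otherwise $i$ \emph{loses}, and gets payoff $0$.

The game is a \emph{coBüchi game} if only the colors $1$ and $2$ are used. A vertex $v$ is then \emph{safe} for $i$ if $\kappa_i(v)=2$, and $i$ wins the plays that eventually visit only such vertices.
\end{defi}

We write $n$, $p$ and $m$ for the numbers of vertices, players and colors, and $|G|$ for the size of the description of $G$. In our constructions, $[W]$ denotes a \emph{sink}: a vertex whose only outgoing edge is a loop, and that is safe exactly for the players of $W$.

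\begin{defi}[Strategy profile, deviators]
A \emph{strategy} for player $i$ maps each history ending in $V_i$ to a successor of its last vertex. A \emph{strategy profile} $\bsigma$ has one strategy per player, and is seen as one function on all histories. Its \emph{outcome from} a history $h$ is the play $\out{h}$ that starts with $h$ and then follows $\bsigma$. Its \emph{outcome} is $\out{v_0}$. We write $\Los(h)$ for the set of players who lose $\out{h}$.

Let $\rho$ be a play that extends $h$. Player $i$ \emph{deviates after $h$} in $\rho$ if $\rho$ has a prefix $h'v$ such that $h'$ extends or equals $h$, ends in $V_i$, and satisfies $\bsigma(h')\neq v$. The set of those players is written $\Dev(h,\rho)$.
\end{defi}

\begin{defi}[$k$-strong SPE]
Let $k\in\{1,2,\dots\}\cup\{\infty\}$. The profile $\bsigma$ is a \emph{$k$-strong SPE} if there is no history $h$ and no \emph{coalition} $C\subseteq\Pi$ with $1\leq|C|\leq k$ whose members can, by changing their strategies, all strictly increase their payoffs in the outcome from $h$. A \emph{strong SPE} is an $\infty$-strong SPE.
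\end{defi}

The $1$-strong SPEs are the usual SPEs.

\begin{rk}
Call \emph{breach} a pair $(h,\rho)$ such that the set $D=\Dev(h,\rho)$ satisfies $1\leq|D|\leq k$, and all members of $D$ lose $\out{h}$ and win $\rho$. A profile is a $k$-strong SPE if and only if it has no breach. Indeed, a breach is a profitable deviation for $D$. Conversely, if a coalition $C$ profits from producing $\rho$ after $h$, then $\Dev(h,\rho)$ is a nonempty subset of $C$.
\end{rk}

\begin{pb}[$k$-strong SPE existence problem]
Does a given parity game have a $k$-strong SPE?
\end{pb}

\begin{pb}[$k$-strong SPE constrained existence problem]
Given a parity game and thresholds $\bar x\leq\bar y$ in $\{0,1\}^\Pi$, does the game have a $k$-strong SPE whose outcome has a payoff vector between $\bar x$ and $\bar y$?
\end{pb}

The first problem is a special case of the second. We prove lower bounds for the first and upper bounds for the second.

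\section{Coalitions in parity games}\label{sec_coalitions}

\subsection{The existence of strong SPEs}

Let $H$ be the coBüchi game of Figure~\ref{fig_H}. Player $z$ controls the initial vertex $v_\star$. For $e,f\in\{1,2\}$, player $i_e$ controls $v_e$ and player $i_{ef}$ controls $v_{ef}$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=latex,level distance=11mm,
  level 1/.style={sibling distance=66mm},
  level 2/.style={sibling distance=33mm},
  level 3/.style={sibling distance=16mm}]
\node {$v_\star$}
 child {node {$v_1$}
   child {node {$v_{11}$} child {node {$[i_{11},i_1]$}} child {node {$[i_{11},z]$}}}
   child {node {$v_{12}$} child {node {$[i_{12},i_1]$}} child {node {$[i_{12},z]$}}}}
 child {node {$v_2$}
   child {node {$v_{21}$} child {node {$[i_{21},i_2]$}} child {node {$[i_{21},z]$}}}
   child {node {$v_{22}$} child {node {$[i_{22},i_2]$}} child {node {$[i_{22},z]$}}}};
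\end{tikzpicture}
\caption{The game $H$. Each sink is labelled with its winners.}\label{fig_H}
\end{figure}

\begin{thm}\label{thm_none}
The game $H$ has no $2$-strong SPE.
\end{thm}

\begin{proof}
Suppose that $\bsigma$ is one. The outcome from $v_\star v_e$ cannot end in a sink $[i_{ef},z]$, because $i_e$ and $i_{e,3-f}$ would both lose it, and could reach $[i_{e,3-f},i_e]$ together. Hence $z$ loses the outcome of $\bsigma$.

Choose $e$ such that this outcome does not visit $v_e$, and let $v_{ef}=\bsigma(v_\star v_e)$. Then $z$ and $i_{ef}$ both lose the outcome, and can reach $[i_{ef},z]$ together. This is a contradiction.
\end{proof}

This example also lets us remove payoff constraints. Let $G$ be a coBüchi game that shares no vertex with $H$, and no player except $z$. Let $G^+$ be the union of $G$ and $H$, with initial vertex $v_\star$ and an additional edge $v_\star v_0$. For each player other than $z$, all vertices of the other game are unsafe.

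\begin{lm}\label{lm_plus}
Let $k\geq2$. Every $k$-strong SPE of $G^+$ induces a $k$-strong SPE of $G$ whose outcome is won by $z$. Conversely, if $G$ has such an equilibrium, then $G^+$ has a $k$-strong SPE.
\end{lm}

\begin{proof}
Take a $k$-strong SPE of $G^+$. By the first paragraph of the previous proof, $z$ loses the outcomes from $v_\star v_1$ and $v_\star v_2$. By the second paragraph, $z$ cannot lose the outcome from $v_\star$. That outcome therefore enters $G$ and is won by $z$.

Conversely, extend the equilibrium of $G$ by the choices $v_\star\mapsto v_0$, $v_e\mapsto v_{e1}$ and $v_{ef}\mapsto[i_{ef},i_e]$. Consider a breach $(h,\rho)$. If its first deviation occurs in $G$, it gives a breach in $G$. If it occurs in $H$, it is made by a player who wins $\out{h}$. Both cases are impossible.
\end{proof}

\subsection{The coalition game}

Let $\cK$ be the set of coalitions of size between $1$ and $k$. For $L\subseteq\Pi$, let $\cK(L)=\{C\in\cK\mid C\subseteq L\}$. In the following game, the family $\cA\subseteq\cK$ contains the coalitions that Prover must currently keep from winning.

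\begin{defi}[Coalition game]
The \emph{coalition game} of $G$, $k$, $\bar x$ and $\bar y$ is a zero-sum game between \emph{Prover} and \emph{Challenger}, with three kinds of states.
\begin{itemize}
\item From a state $(v,\cA)$, Prover \emph{announces} a set $L\subseteq\Pi$, and moves to $(v,L,\cA\cup\cK(L))$.
\item From a state $(v,L,\cA)$, she \emph{proposes} an edge $vv'$, and moves to $(vv',L,\cA)$.
\item From a state $(vv',L,\cA)$ with $v\in V_i$, Challenger either \emph{accepts} and moves to $(v',L,\cA)$, or \emph{deviates} along another edge $vv''$ and moves to $(v'',\{C\in\cA\mid i\in C\})$.
\end{itemize}
The initial state is a copy of $(v_0,\emptyset)$, in which $L$ must be the set of losers of a payoff vector between $\bar x$ and $\bar y$. A play of this game builds a play $\rho$ of $G$. Prover wins if:
\begin{itemize}
\item[(a)] whenever there is a last announcement, it is the set of players who lose $\rho$; and
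\item[(b)] every coalition that belongs to the family $\cA$ at all but finitely many positions has a member who loses $\rho$.
\end{itemize}
\end{defi}

\begin{lm}[App.~\ref{pf_coalition}]\label{lm_coalition}
Prover wins the coalition game if and only if $G$ has a $k$-strong SPE whose outcome has a payoff vector between $\bar x$ and $\bar y$.
\end{lm}

\section{Algorithms}\label{sec_algo}

In a \emph{Muller game}, the winner is determined by the set of colors seen infinitely often. Calude et al.~\cite{CJKLS} proved that a two-player zero-sum Muller game with $s$ states and $c$ colors can be solved in time $O((c^cs)^5)$.

\begin{thm}\label{thm_algo}
The $k$-strong SPE constrained existence problem can be solved in time $2^{O(R\log R)}n^{10}$, where $R=|\cK|+pm$. In particular, it is $\ExpTime$-easy for each fixed finite $k$, it is $\TwoExp$-easy for $k=\infty$, and in both cases it is fixed-parameter tractable with parameters $p$ and $m$.
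\end{thm}

\begin{proof}
The coalition game has $O(n^22^{p+|\cK|})$ states. The winner of a play is determined by which of the following events occur infinitely often:
\begin{itemize}
\item Prover is about to make an announcement;
\item the state has a component $L$ and $i\in L$, for each player $i$;
\item $C\notin\cA$, for each $C\in\cK$;
\item the current vertex has color $c$ for player $i$, for each $c$ and $i$.
\end{itemize}
There are $O(R)$ events. Replace each state by a path that displays a neutral color, and then the events of that state one at a time. The result is a Muller game with $O(R)$ colors and $2^{O(R)}n^2$ states. We conclude by~\cite{CJKLS} and Lemma~\ref{lm_coalition}, using $|\cK|\leq\min(p^k,2^p)$.
\end{proof}

\begin{rk}
For every $k$, this bound is at most $2^{2^{O(pm)}}n^{10}$. For $k=1$ it is $2^{O(pm\log(pm))}n^{10}$, so the double exponential of~\cite{BRV} is not needed for ordinary SPEs. That saving comes only from the use of~\cite{CJKLS}.
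\end{rk}

\section{Matching lower bounds}\label{sec_lower}

\subsection{Ledger games}

We first isolate a fragment of the coalition game that is convenient to program. Prover writes sets of losers one after another, and Challenger chooses who deviates.

\begin{defi}[Ledger game]
A \emph{ledger game} $\cL$ has a finite set $P$ of \emph{agents}, and a finite set $U$ of \emph{stations} with an initial station $u_0$. A \emph{test} is a pair $(x,W)$ with $x\in W\subseteq P$. Each station $u$ has:
\begin{itemize}
\item a \emph{base} $B_u\subseteq P$, and a possibly empty list of \emph{menus}, which are nonempty subsets of $P$;
\item a nonempty list of \emph{moves} $(j,Y)$, where $j\in B_u$ is the \emph{mover} and $Y$ is a nonempty set of stations and tests. The stations in $Y$ are \emph{successors} of $u$.
\end{itemize}
An \emph{entry} for $u$ is a set obtained by adding to $B_u$ one agent from each menu. We require two conditions.
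\begin{itemize}
\item[(L1)] For each move $(j,Y)$, we have $j\in B_{u'}$ for all stations $u'\in Y$, and $j\neq x$ for all tests $(x,W)\in Y$.
\item[(L2)] The station $u_0$ is not a successor of any station. If $u'$ is a successor of $u$, then $u'\neq u$, and every sequence of moves leading from $u'$ to $u$ has at least two different movers.
\end{itemize}

The game is played with a bound $k$, in rounds $t=0,1,\dots$ At the station $u_t$, Prover writes an entry $L_t$, Challenger picks a move $(j_t,Y)$, and Prover picks an element of $Y$. If she picks a station, it becomes $u_{t+1}$. If she picks a test $(x,W)$, the game stops. The test \emph{fires} if, for some $s\leq t$,
\begin{equation}\label{eq_fire}
C=\{j_s,\dots,j_t,x\}\quad\text{satisfies}\quad C\subseteq L_s\cap W\quad\text{and}\quad|C|\leq k.
\end{equation}
Challenger wins if the game stops on a test that fires. Prover wins all other plays, including the infinite ones.
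\end{defi}

Condition~\eqref{eq_fire} has two uses. A mover outside $W$ hides all earlier entries from the test, which lets us erase. A mover outside $L_s$ hides the entry $L_s$, which lets us select entries by their content.

We now turn a ledger game into a coBüchi game. The difficulty is that an equilibrium chooses its own outcomes. We must force it to plan each entry, so that going on to the next round is a deviation by the intended mover. Additional players, the guards, take care of this.

\begin{defi}[$G_\cL$]
The players of $G_\cL$ are the agents, a \emph{guard} $g_u$ for each station $u$, a player \emph{Scribe}, and a player $z$ who controls no vertex. Scribe controls all sinks. The sink $\top$ is won by everyone except Scribe and $z$. Each station $u$ contributes the following vertices (Figure~\ref{fig_station}); moves of different stations are regarded as distinct.
\begin{itemize}
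\item \emph{The ring.} Let $X_1,\dots,X_r$ list the menus of $u$ and the singletons $\{x\}$ for $x\in B_u$. The ring has a layer $\{(u,0)\}$, followed by the layers $\{(u,i,x)\mid x\in X_i\}$ for $1\leq i\leq r$. Each vertex has an edge to each vertex of the next layer, cyclically. Scribe controls the ring.
\item \emph{The corridor.} This is a path with one vertex $\delta$ for each move $\delta$ of $u$, controlled by the mover. Its last vertex has an edge to $(u,0)$.
\item For each move $\delta=(j,Y)$, there is an edge from $\delta$ to a vertex $\hat\delta$ controlled by Scribe. The successors of $\hat\delta$ are $\top$ and the vertices $(\delta,y)$ for $y\in Y$.
\item If $y$ is a station $u'$, then $(\delta,y)$ is a \emph{guard vertex}, controlled by $g_{u'}$. Its successors are the sink $[j,g_{u'}]$ and the first vertex of the corridor of $u'$.
\item If $y$ is a test $(x,W)$, then $(\delta,y)$ is a \emph{test vertex}, controlled by $x$. Its successors are the sinks $[x]$ and $[W]$.
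\end{itemize}
The initial vertex is the first vertex of the corridor of $u_0$. Apart from sinks, the safe vertices are:
\begin{itemize}
\item for an agent $x$, the ring vertices that are not of the form $(u,i,x)$;
\item for a guard $g_u$, the ring vertices of the stations that are not successors of $u$;
\item for $z$, the ring vertices of $u_0$.
\end{itemize}
No vertex is safe for Scribe.
\end{defi}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=latex]
\node (in) at (-2,0) {$\cdots$};
\node (d) at (0,0) {$\delta$};
\node (next) at (2,0) {$\cdots$};
\node[draw,rounded corners] (ring) at (4.5,0) {ring of $u$};
\node (hat) at (0,-1.1) {$\hat\delta$};
\node (top) at (0,-2.2) {$\top$};
\node (g) at (3,-2.2) {$(\delta,u')$};
\node (t) at (-3,-2.2) {$(\delta,(x,W))$};
\node (gs) at (1.7,-3.4) {$[j,g_{u'}]$};
\node[draw,rounded corners] (c) at (4.5,-3.4) {corridor of $u'$};
\node (x) at (-4,-3.4) {$[x]$};
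\node (w) at (-2,-3.4) {$[W]$};
\path (in) edge (d) (d) edge (next) (next) edge (ring)
 (d) edge (hat) (hat) edge (top) (hat) edge (g) (hat) edge (t)
 (g) edge (gs) (g) edge (c) (t) edge (x) (t) edge (w);
\end{tikzpicture}
\caption{A move $\delta=(j,\{u',(x,W)\})$ of the station $u$, in the game $G_\cL$.}\label{fig_station}
\end{figure}

\begin{lm}[App.~\ref{pf_ledger}]\label{lm_ledger}
For every $k$, Prover wins $\cL$ with bound $k$ if and only if $G_\cL$ has a $k$-strong SPE whose outcome is won by $z$.
\end{lm}

For $k\geq2$, Lemmas~\ref{lm_plus} and~\ref{lm_ledger} show that Prover wins $\cL$ if and only if $G_\cL^+$ has a $k$-strong SPE. That game has $|P|+|U|+8$ players, and can be built in time polynomial in the size of $\cL$.

\subsection{Coalitions of two players}

By~\cite{CKS}, for $S(\ell)\geq\log\ell$, the languages accepted in alternating space $O(S(\ell))$ are those decided in deterministic time $2^{O(S(\ell))}$. Thus alternating polynomial space is $\ExpTime$, and alternating exponential space is $\TwoExp$.

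Fix an alternating Turing machine $\cM$. For the space bounds that we use, we may assume that it has one tape, that all its computations halt, that its initial state is not halting, and that each non-halting configuration has two transitions, numbered $0$ and $1$ and possibly equal. Let $w$ be an input, and let $N>|w|$ be such that $\cM$ stays within the cells $0,\dots,N-1$.

A configuration is a word of length $N$ over a fixed alphabet, with the state attached to the scanned cell. Let $\Gamma$ be the set of symbols that do not carry a rejecting state. For $b=(b_1,b_2)\in\{0,1\}^2$, the \emph{$b$-successor} of a configuration is obtained by transition $b_1$ if the state is universal, and by transition $b_2$ if it is existential. A halting configuration is its own $b$-successor. Each symbol of the $b$-successor is a function $f_b$ of the three symbols at and around that cell, with $\#$ standing for a missing neighbor.

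Then $\cM$ accepts $w$ if and only if Prover can keep the configuration in $\Gamma^N$ forever, when at each step Challenger chooses $b_1$ and she then chooses $b_2$. Below, constants may depend on $\cM$.

Both our ledger games have special agents, the \emph{clocks}, that belong to every base. Given a clock $a$ and a nonempty set $F$ of agents that are not clocks, the \emph{objection} $(a,F)$ is the move
\[
\bigl(a,\ \{(x,\{a,x\})\mid x\in F\}\bigr).
\]

\begin{lm}\label{lm_objection}
Let $k\geq2$, and suppose that Challenger plays the objection $(a,F)$ in round $t$. Assume that $j_{t-1}=a$ if $t\geq1$, and that $j_{t-2}$ is a clock other than $a$ if $t\geq2$. Then Prover can pick a test that does not fire if and only if $F\not\subseteq L_{t-1}\cup L_t$, where $L_{-1}=\emptyset$.
\end{lm}

\begin{proof}
We have $\{j_s,\dots,j_t,x\}\subseteq\{a,x\}$ exactly when $s\geq t-1$. Since $a$ belongs to every entry, the test $(x,\{a,x\})$ fires exactly when $x\in L_{t-1}\cup L_t$.
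\end{proof}

Objections therefore let us forbid any pattern in two consecutive entries. This is enough when one entry can hold a whole configuration.

\begin{lm}\label{lm_narrow}
In time polynomial in $N$, one can build a ledger game with $O(N)$ agents and stations such that, for every $k\geq2$, Prover wins if and only if $\cM$ accepts $w$.
\end{lm}

\begin{proof}
The agents are the clocks $a_c$ and the agents $x_{c,\alpha,\gamma}$, for $c\in\Z/3\Z$, $0\leq\alpha<N$ and $\gamma\in\Gamma$. The stations are $u_0$, of \emph{phase} $0$, and the pairs $(c,b)$ with $b\in\{0,1\}^2$, of phase $c$. All bases are $\{a_0,a_1,a_2\}$.

The station $(c,b)$ has the menu $\{x_{c,\alpha,\gamma}\mid\gamma\in\Gamma\}$ for each $\alpha$, so its entries encode the words of $\Gamma^N$. The station $u_0$ has singleton menus that encode the initial configuration in phase $0$.

Each station of phase $c$ has, for each $b_1\in\{0,1\}$, the \emph{forward move}
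\[
\bigl(a_c,\ \{(c+1,(b_1,0)),\ (c+1,(b_1,1))\}\bigr).
\]
The station $(c,b)$ also has the objections $(a_{c-1},F)$ for all sets
\[
F=\{x_{c-1,\alpha-1,\gamma_-},\ x_{c-1,\alpha,\gamma_0},\ x_{c-1,\alpha+1,\gamma_+},\ x_{c,\alpha,\gamma}\}
\quad\text{with}\quad\gamma\neq f_b(\gamma_-,\gamma_0,\gamma_+).
\]
At either end of the tape, the missing symbol is $\#$ and its agent is omitted.

Condition (L1) is clear. The station $u_0$ is not a successor. A sequence of moves from a successor of $u$ back to $u$ has length $2$ modulo $3$, and its first two movers differ. Hence (L2) holds.

By Lemma~\ref{lm_objection}, Challenger has a winning objection at a station $(c,b)$ exactly when the word just written is not obtained from the previous one by $f_b$. So Prover wins exactly when she can write the successive configurations forever. Since her menus offer only symbols of $\Gamma$, this means that $\cM$ accepts $w$.
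\end{proof}

\begin{thm}\label{thm_exp}
For each fixed finite $k\geq2$, the $k$-strong SPE existence and constrained existence problems are $\ExpTime$-complete, in parity games and in coBüchi games.
\end{thm}

\begin{proof}
The upper bound is in Theorem~\ref{thm_algo}. For the lower bound, apply Lemma~\ref{lm_narrow} to a machine that uses polynomial space, and then Lemmas~\ref{lm_ledger} and~\ref{lm_plus}.
\end{proof}

\subsection{Larger coalitions}

For a longer tape, Prover writes one entry per cell, and includes the digits of its address. Challenger can retrieve an old entry by making the agents of those digits move. The coalition that witnesses the content of a cell then has about as many members as an address has digits.

\begin{lm}[App.~\ref{pf_wide}]\label{lm_wide}
Suppose that $N=q^d$, where $d\geq1$ and $q$ is a positive multiple of $3$. In time polynomial in $q$, $d$ and $|w|$, one can build a ledger game with $O(qd)$ agents and stations such that, for every $k\geq d+7$, Prover wins if and only if $\cM$ accepts $w$.
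\end{lm}

\begin{thm}\label{thm_2exp}
The strong SPE existence and constrained existence problems are $\TwoExp$-complete, in parity games and in coBüchi games.
\end{thm}

\begin{proof}
The upper bound is in Theorem~\ref{thm_algo}. For the lower bound, take a machine that uses exponential space. Apply Lemma~\ref{lm_wide} with $q=3$ and $d$ polynomial in $|w|$, and then Lemmas~\ref{lm_ledger} and~\ref{lm_plus}.
\end{proof}

\subsection{Unconditional bounds on time and memory}

Since our reductions use few players, they also limit the possible improvements of Theorem~\ref{thm_algo}.

\begin{thm}\label{thm_time}
The following holds for deterministic algorithms on coBüchi games.
\begin{itemize}
\item For some $\varepsilon>0$, the strong SPE existence problem cannot be solved in time $2^{2^{\varepsilon p}}|G|^{O(1)}$.
\item For each fixed finite $k\geq2$, the $k$-strong SPE existence problem cannot be solved in time $2^{o(p^d)}|G|^{O(1)}$, where $d=\max(1,k-7)$.
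\end{itemize}
\end{thm}

\begin{proof}
Let $S(\ell)=3^\ell$ for the first claim, and $S(\ell)=\ell^d$ for the second. By the time hierarchy theorem~\cite{HS}, some language is decidable in time $2^{O(S(\ell))}$ but not in time $2^{o(S(\ell))}$. By~\cite{CKS} and tape compression, it is accepted by a machine $\cM$ as above that uses at most $3S(\ell)$ cells on inputs of length $\ell\geq1$.

For the first claim, apply Lemma~\ref{lm_wide} with $q=3$ and $\ell+1$ digits. The game $G_\cL^+$ is built in polynomial time and has $p\leq c\ell$ players, for a constant $c$. With $\varepsilon=1/c$, the supposed algorithm would decide the language in time $2^{2^\ell}\ell^{O(1)}$, which is $2^{o(S(\ell))}$.

For the second claim, apply Lemma~\ref{lm_narrow} with $N=3\ell$ if $d=1$, and Lemma~\ref{lm_wide} with $q=3\ell$ otherwise. Then $p=\Theta(\ell)$, and the language would again be decided in time $2^{o(S(\ell))}$.
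\end{proof}

The \emph{residual} of $\bsigma$ after a history $h$ consists of the last vertex of $h$ and the function $h'\mapsto\bsigma(hh')$. A profile implemented by an automaton with $M$ memory states has at most $nM$ residuals.

\begin{thm}\label{thm_memory}
For every $\ell\geq1$, there are two coBüchi games with $O(\ell)$ players and size polynomial in $\ell$, each of which has a strong SPE, such that:
\begin{itemize}
\item in the first, every $k$-strong SPE with $k\geq2$ has at least $2^\ell$ residuals;
\item in the second, every strong SPE has at least $2^{2^\ell}$ residuals.
\end{itemize}
\end{thm}

\begin{proof}
Take a deterministic machine that, on input $1^\ell$, runs through all values of a binary counter and then accepts. For the first game, the counter has $\ell$ bits, and we apply Lemma~\ref{lm_narrow} with $N=O(\ell)$. For the second, it has $2^\ell$ bits, and we apply Lemma~\ref{lm_wide} with $q=3$ and $d=O(\ell)$. In both cases, the game $G_\cL^+$ has a strong SPE. The machine passes through at least $2^\ell$, respectively $2^{2^\ell}$, distinct configurations.

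Take any equilibrium as in the statement, and restrict it to $G_\cL$ by Lemma~\ref{lm_plus}. Appendix~\ref{pf_ledger} extracts from it a winning strategy for Prover. That strategy maintains a history $h_t$, and its behavior from round $t$ on depends only on the residual after $h_t$.

Let Challenger always play the first forward move of the current station. As shown in the proofs of Lemmas~\ref{lm_narrow} and~\ref{lm_wide}, a winning Prover then writes the successive configurations of the machine. The rounds in which she starts to write distinct configurations therefore have distinct residuals.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lm_coalition}}\label{pf_coalition}

\noindent\textbf{Lemma~\ref{lm_coalition}.} \emph{Prover wins the coalition game if and only if $G$ has a $k$-strong SPE whose outcome has a payoff vector between $\bar x$ and $\bar y$.}

\begin{proof}
\emph{If $\bsigma$ is such an equilibrium.} When the history built so far is $h$, let Prover announce $\Los(h)$ if she has to announce, and propose the edge to $\bsigma(h)$. Her first announcement respects the thresholds. Let $\rho$ be the play that is built. If the last announcement is made at $h$, then $\rho=\out{h}$, so (a) holds.

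Let $C$ be a coalition as in (b). It is absent from the initial family, so there is a last position at which it is absent. At that position Prover announces a set $\Los(h)\supseteq C$. Since $C$ is never removed afterwards, we have $\Dev(h,\rho)\subseteq C$. If all members of $C$ won $\rho$, they would have a profitable deviation after $h$. Hence (b) holds.

\medskip
\emph{If Prover has a winning strategy.} Each history $h$ of $G$ is built by exactly one finite play that follows this strategy and ends in a state where she has to propose. Let $(v,L_h,\cA_h)$ be that state, and let $\bsigma(h)$ be the target of the edge she proposes. Note that $\cK(L_h)\subseteq\cA_h$.

If Challenger accepts forever from there, the play built is $\out{h}$. Hence $L_h=\Los(h)$ by (a). In particular, the outcome of $\bsigma$ respects the thresholds.

Suppose that $(h,\rho)$ is a breach, and let $D=\Dev(h,\rho)$. Then $D\in\cK(L_h)\subseteq\cA_h$. If Challenger goes on to build $\rho$, the coalition $D$ is never removed, and all its members win. This contradicts (b).
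\end{proof}

\section{Proof of Lemma~\ref{lm_ledger}}\label{pf_ledger}

\noindent\textbf{Lemma~\ref{lm_ledger}.} \emph{For every $k$, Prover wins $\cL$ with bound $k$ if and only if $G_\cL$ has a $k$-strong SPE whose outcome is won by $z$.}

\begin{proof}
Rings and sinks cannot be left, and a play that reaches neither is lost by everyone. A play that reaches the ring of $u$ is lost by all agents of $B_u$.

\medskip
\noindent\emph{From an equilibrium to a winning strategy.} Let $\bsigma$ be a $k$-strong SPE whose outcome is won by $z$. Call a history $h$ \emph{regular for $u$} if it ends in the first vertex of the corridor of $u$, and $\out{h}$ continues along that corridor into the ring of $u$.

The initial history is regular for $u_0$. Indeed, the outcome reaches the ring of $u_0$ because $z$ wins it, and by (L2) the corridor of $u_0$ cannot be entered a second time.

\medskip
\noindent\textbf{Claim.} \emph{Let $h$ be regular for $u$, and let $\delta=(j,Y)$ be a move of $u$. Let $h'$ extend $h$ along the corridor to $\delta$, and then to $\hat\delta$. Then $\bsigma(h')=(\delta,y)$ for some $y\in Y$. If $y$ is a station, then one more step of $\bsigma$ gives a history that is regular for $y$.}

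\medskip
Let $\rho=\out{h'}$. We have $\Dev(h,\rho)=\{j\}$, and $j$ loses $\out{h}$ because $j\in B_u$. As there is no breach, $j$ loses $\rho$. Therefore $\rho$ never reaches $\top$, which proves the first assertion.

Suppose that $y$ is a station. Since $j$ loses $\rho$, that play avoids $[j,g_y]$ and enters the corridor of $y$. Every guard vertex that $\rho$ visits after $h'$ is controlled by a winner of $\rho$, since its owner could otherwise win by moving to the adjacent sink. In particular $g_y$ wins $\rho$. Hence $\rho$ reaches a ring or a sink, and visits no test vertex.

Assume that $\rho$ does not follow the corridor of $y$ into its ring. As it avoids $\top$ and the test vertices, it then visits at least two guard vertices after $h'$, and only finitely many. Let $g_{u'}$ and $g_{u''}$ be the owners of the last two, in that order. The station $u''$ is a successor of $u'$, and $u''\neq u'$ by (L2). The play $\rho$ ends in the ring of $u''$ or in a sink $[j',g_{u''}]$ with $j'$ an agent. In both cases $g_{u'}$ loses $\rho$. This contradiction proves the claim.

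\medskip
Prover now plays as follows. In round $t$ she holds a history $h_t$ that is regular for $u_t$. From each menu, she selects the first agent whose vertex in the corresponding layer occurs infinitely often in $\out{h_t}$. This gives an entry $L_t\subseteq\Los(h_t)$. She answers Challenger's move with the element $y$ given by the claim. If $y$ is a station, the claim also gives $h_{t+1}$. Her behavior from round $t$ on depends only on the residual of $\bsigma$ after $h_t$.

Suppose that she picks, in round $t$, a test $(x,W)$ that fires. Take $s$ and $C$ as in~\eqref{eq_fire}. Let $\rho$ extend $h_t$ to that test vertex, and then go to $[W]$. We have
\[
j_s\in\Dev(h_s,\rho)\subseteq C\subseteq\Los(h_s)\cap W
\quad\text{and}\quad|C|\leq k.
\]
So $(h_s,\rho)$ is a breach, which is impossible. Her strategy is therefore winning.

\medskip
\noindent\emph{From a winning strategy to an equilibrium.} Fix a winning strategy for Prover. We define $\bsigma$ by induction on the length of histories. Call a history \emph{faithful} if Scribe has always followed $\bsigma$ along it. A faithful history describes the beginning of a play of $\cL$ that follows Prover's strategy: entering a corridor starts a round, and taking an edge $\delta\hat\delta$ means that Challenger picks $\delta$.
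\begin{itemize}
\item After every history, a guard vertex moves to the corridor, and a test vertex controlled by $x$ moves to $[x]$.
\item After a faithful history, a corridor vertex moves on towards its ring. In the ring, Scribe always repeats the selections of Prover's current entry. At a vertex $\hat\delta$, Scribe follows Prover's answer to $\delta$.
\item After any other history, a corridor vertex $\delta$ moves to $\hat\delta$, and $\hat\delta$ moves to $\top$. The choices in rings are arbitrary.
\end{itemize}
The outcome reaches the ring of $u_0$, so $z$ wins it. Suppose that $(h,\rho)$ is a breach, and let $D=\Dev(h,\rho)$. This set contains neither Scribe, who never wins, nor $z$, who controls no vertex.

Assume first that $h$ is not faithful. It does not end in a ring or a sink, where only Scribe plays. If it ends in a test vertex, then the only possible deviator wins $\out{h}$. In all other cases $\out{h}$ reaches $\top$, and is won by all members of $D$. Each case contradicts the definition of a breach.

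So $h$ is faithful, and so are all prefixes of $\rho$. Since some player wins $\rho$, it reaches a ring or a sink, and it has a last deviation. That deviation occurs after $h$, because $D\neq\emptyset$.

Suppose that the last deviation is an edge $\delta\hat\delta$, with $\delta=(j,Y)$. Then $\rho$ ends in the ring of a station of $Y$, or in a sink $[x]$ with $(x,W)\in Y$. By (L1), player $j$ loses $\rho$, although $j\in D$. This is a contradiction.

The last deviation is therefore made at a guard vertex or a test vertex, by its owner $i\in D$, and it leads to a sink. Let $t$ be the round whose move leads to that vertex. If $\out{h}$ visited a test vertex, it would be this one, and $i$ would win $\out{h}$. So $\out{h}$ ends in the ring of the station $u_s$ of some round $s\leq t+1$, and
\[
D=\{j_s,\dots,j_t,i\}.
\]
Two cases remain.
\begin{itemize}
\item \emph{The vertex is a guard vertex, and $i=g_u$.} Since $g_u$ loses $\out{h}$, the station $u_s$ is a successor of $u$. The moves of the rounds $s,\dots,t$ lead from $u_s$ to $u$. By (L2), the set $D$ contains two different agents. But only one agent wins in the sink $[j_t,g_u]$.
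\item \emph{The vertex is that of a test $(x,W)$, and $i=x$.} Then $s\leq t$, and $\rho$ ends in $[W]$. The agents who lose $\out{h}$ are exactly those of $L_s$. Hence $D\subseteq L_s\cap W$ and $|D|\leq k$. The test fires, although Prover's strategy is winning.
\end{itemize}
Both are impossible, so $\bsigma$ is a $k$-strong SPE.
\end{proof}

\section{Proof of Lemma~\ref{lm_wide}}\label{pf_wide}

\noindent\textbf{Lemma~\ref{lm_wide}.} \emph{Suppose that $N=q^d$, where $d\geq1$ and $q$ is a positive multiple of $3$. In time polynomial in $q$, $d$ and $|w|$, one can build a ledger game with $O(qd)$ agents and stations such that, for every $k\geq d+7$, Prover wins if and only if $\cM$ accepts $w$.}

\begin{proof}
A \emph{tile} is a triple $\theta=(\theta_-,\theta_0,\theta_+)$ in $(\Gamma\cup\{\#\})\times\Gamma\times(\Gamma\cup\{\#\})$. An \emph{address} is an integer $0\leq\alpha<N$, with digits $\alpha_0,\dots,\alpha_{d-1}$ in base $q$, least significant first. The indices $r$ and $c$ range over $\Z/3\Z$. The first counts configurations, and the second, the \emph{phase}, counts entries.

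The agents are the nine clocks $a_{r,c}$, the \emph{digit agents} $x_{c,i,\beta}$ for $0\leq i<d$ and $0\leq\beta<q$, and the \emph{tile agents} $y_{r,c,\theta}$.

\medskip
\noindent\emph{Writing stations.} These are the tuples $(r,c,b,e)$, with $b\in\{0,1\}^2\cup\{\init\}$ and $e\in\{\first,\inner,\last\}$. The initial station is $(0,0,\init,\first)$. The base is the set of clocks. The menus are $\{x_{c,i,\beta}\mid0\leq\beta<q\}$ for each $i$, and $\{y_{r,c,\theta}\mid\theta\text{ a tile}\}$. An entry thus encodes an address and a tile.

The \emph{forward moves} of this station have mover $a_{r,c}$.
\begin{itemize}
\item If $e\neq\last$, there is one, with $Y=\{(r,c+1,b,\inner),(r,c+1,b,\last)\}$.
\item If $e=\last$, there is one for each $b_1\in\{0,1\}$, with
\[
Y=\{(r+1,c+1,(b_1,b_2),\first)\mid b_2\in\{0,1\}\}.
\]
\end{itemize}
The entries written at these stations are divided into \emph{rows}, a new row starting whenever $e=\first$.

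Let $(\alpha,\theta)$ be the current entry and $(\alpha',\theta')$ the previous one. The remaining moves will enforce four rules.
\begin{itemize}
\item[(R1)] We have $\alpha=0$ if and only if $e=\first$, and $\alpha=N-1$ if and only if $e=\last$. If $e\neq\first$, then $\alpha\equiv\alpha'+1\pmod N$.
\item[(R2)] If $e=\first$, then $\theta_-=\#$; otherwise $(\theta_-,\theta_0)=(\theta'_0,\theta'_+)$. If $e=\last$, then $\theta_+=\#$.
\item[(R3)] If $b=\init$, then $\theta_0$ is the symbol in cell $\alpha$ of the initial configuration.
\item[(R4)] If $b\neq\init$, then $\theta_0=f_b(\eta)$, where $\eta$ is the tile with address $\alpha$ in the previous row.
\end{itemize}
Under (R1), each complete row lists the addresses $0,\dots,N-1$ in order. Under (R2), its tiles are the successive windows of a word of $\Gamma^N$. Rules (R3) and (R4) then say that these words are the successive configurations of $\cM$. Hence Prover can obey all four rules forever against forward moves if and only if $\cM$ accepts $w$.

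\medskip
\noindent\emph{Objections.} Call \emph{pattern} a nonempty list of prescribed values for some digits and tiles of the last two entries. At a given station, the violations of (R1)--(R3) form a union of polynomially many patterns, for the following reasons.
\begin{itemize}
\item There is a constant number of tiles.
\item An interval of addresses is a union of $O(qd)$ patterns, and the initial configuration splits into at most $|w|+2$ intervals on which it is constant.
\item We have $\alpha\not\equiv\alpha'+1\pmod N$ exactly when, for some $i$, one of two things happens. Either all digits of $\alpha'$ below position $i$ equal $q-1$, and $\alpha_i\not\equiv\alpha'_i+1\pmod q$. Or one of those digits differs from $q-1$, and $\alpha_i\neq\alpha'_i$. This gives $O(d^2q^3)$ patterns.
\end{itemize}
Consecutive entries have different phases. So each pattern corresponds to a set $F$ of digit and tile agents, and it occurs in round $t$ exactly when $F\subseteq L_{t-1}\cup L_t$.

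For each of these sets we add the objection $(a,F)$, where $a=a_{r-1,c-1}$ if $e=\first$, and $a=a_{r,c-1}$ otherwise. This clock is the mover of the preceding round, if there is one, and consecutive forward moves have different movers. By Lemma~\ref{lm_objection}, Challenger has a winning objection exactly when the current entry violates one of (R1)--(R3).

\medskip
\noindent\emph{Lookups.} To enforce (R4), we add \emph{reading stations} $(r,b,i)$, for $b\in\{0,1\}^2$ and $0\leq i\leq d$. They have no menus, and their base consists of all clocks and all digit agents. Let $W_r$ be the set of all agents except the three clocks with first index $r-2$. We add the following moves.
\begin{itemize}
\item Each writing station $(r,c,b,e)$ with $b\neq\init$ has the move $(a_{r,c},\{(r,b,0)\})$, which starts a \emph{lookup}.
\item For $i<d$, the station $(r,b,i)$ has the moves $(x_{c,i,\beta},\{(r,b,i+1)\})$, for all $c$ and $\beta$.
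\item The station $(r,b,d)$ has the moves
\[
\bigl(a_{r,0},\ \{(y_{r-1,c,\eta},W_r),\ (y_{r,c,\theta},W_r)\}\bigr),
\]
for all $c$ and all tiles $\eta,\theta$ such that $\theta_0\neq f_b(\eta)$.
\end{itemize}

Consider a lookup, and let $X$ be the set of the $d$ digit agents that Challenger uses as movers. We claim that a final test $(y,W_r)$ fires if and only if $X\cup\{y\}$ is contained in an entry of the current row or of the previous row.

Suppose that it fires, with $s$ and $C$ as in~\eqref{eq_fire}. Since $y\in L_s$, round $s$ took place at a writing station. It therefore precedes the reading rounds, and $X\cup\{y\}\subseteq C\subseteq L_s$. If it belonged to an older row, then $C$ would contain the mover that ended the row before the previous one. That clock has first index $r-2$, and is not in $W_r$.

Conversely, let $L_s\supseteq X\cup\{y\}$ be an entry of one of the last two rows. The set $C$ consists of $X$, of $y$, and of at most six clocks, all with first index $r-1$ or $r$. Thus $C\subseteq L_s\cap W_r$ and $|C|\leq d+7\leq k$. This proves the claim.

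Within those two rows, the agent $y_{r-1,c,\eta}$ can occur only in the previous one, and $y_{r,c,\theta}$ only in the current one. So Challenger can make both final tests fire exactly when the previous row has an entry with a tile $\eta$, and the current row has an entry with the same address, the same phase, and a tile $\theta$ such that $\theta_0\neq f_b(\eta)$.

If (R1) has been obeyed so far, complete rows have length $N$, which is a multiple of $3$. Entries with the same address then have the same phase. In that case, Challenger has a winning lookup exactly when (R4) has been violated in the current row.

\medskip
\noindent\emph{Conclusion.} As long as Prover obeys (R1)--(R4), she can answer every objection and every lookup with a test that does not fire. At her first violation, Challenger has a winning objection or a winning lookup. She therefore wins if and only if $\cM$ accepts $w$, and every winning strategy writes the successive configurations against forward moves.

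It remains to check that this is a ledger game. Clocks belong to all bases, digit agents move only between reading stations, and every move that leads to a test has a clock as mover and tests an agent that is not a clock. This gives (L1). The initial station is not a successor, and reading stations lie on no cycle. A sequence of moves from a successor of $u$ back to $u$ thus consists of forward moves. Its length is $2$ modulo $3$, and its first two movers differ. This gives (L2).

Finally, there are $3qd+O(1)$ agents, $O(d)$ stations, and polynomially many moves, all of which can be listed in polynomial time.
\end{proof}

\end{document}
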